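# APPROXIMATE EQUILIBRIA AND EARLIEST ARRIVALS IN CONGESTED SINGLE-SINK NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider static, splittable flows in networks with many sources, one sink, and continuous nondecreasing latency functions. In such networks, Nash equilibria and system optima can both be arbitrarily bad for the maximum latency objective. We prove that for every $U>1$ there is a $U$-approximate Nash equilibrium whose maximum latency is at most $U/(U-1)$ times the optimum, and that this factor is best possible. Its average latency is within $U$ times the usual price-of-anarchy bound. Our main theorem is an approximate earliest arrival property. There is a $U$-approximate equilibrium such that, for all deadlines $\tau$ at once, no more of its traffic takes longer than $4U\tau/(U-1)$ than takes longer than $\tau$ in any routing of twice the demand. For polynomial latencies with nonnegative coefficients, it follows that one flow approximates every $L_q$ norm of the travel times, within a factor that depends only on $U$ and the degree. These are existence results: such flows cannot be computed in polynomial time unless P = NP, and they need not exist for two commodities with different sources and sinks. We also show that minimizing the maximum latency can force unbounded unfairness with quadratic latencies, which answers a question of Correa, Schulz, and Stier-Moses.

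*Key words and phrases.* Selfish Routing, Approximate Equilibrium, Maximum Latency, Fairness, Earliest Arrival Flows, Evacuation, Multicriteria Optimization.

## 1. INTRODUCTION

In an evacuation, people leave many locations for one safe place, and they slow each other down on the way. The authority in charge wants a small average travel time, a small maximum travel time, and few people missing any given deadline. It also needs people to accept their routes, which they will not do if much faster ones are available.

Correa, Schulz, and Stier-Moses (2007) asked whether one flow can be good for several such objectives. For one source and one sink, they showed that a Nash equilibrium is fair and is near-optimal for both the average and the maximum latency, with a factor that depends on the latency functions. They also showed that the guarantee for the maximum latency collapses when there are many sources, even with linear latencies.

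We show that good flows nevertheless exist in every single-sink network. If users tolerate routes that are slightly longer than the shortest one, the loss in maximum latency no longer depends on the network, the demands, or the latency functions. Moreover, one flow can control the whole distribution of travel times.

**The Model.** Let $G=(N,A)$ be a directed graph with $n$ nodes, possibly with parallel arcs, and let $t$ be a sink that every node can reach. Each node $v\ne t$ has a demand $d_v\ge0$ and is a *source* if $d_v>0$. We write $d(X):=\sum_{v\in X}d_v$, and $d>0$ is the total demand. Let $\mathcal P_v$ be the set of simple $v$-$t$-paths.

A *flow* $f$ gives a value $f_P\ge0$ to each such path. Its load on arc $a$ is $f_a$, and $f[X]$ is the amount that it sends from the nodes of $X$. The flow is *feasible* if $f[v]=d_v$ for all $v\neq t$. Each arc has a continuous nondecreasing latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, and $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$. Polynomial latencies, including linear ones, always have nonnegative coefficients.

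The maximum latency, the average latency, and the amount of traffic that misses a deadline $\tau$ are
$$L(f):=\max\{\ell_P(f):f_P>0\},\qquad C(f):=\frac1d\sum_Pf_P\,\ell_P(f),\qquad \Lambda(f,\tau):=\sum_{P:\,\ell_P(f)>\tau}f_P ,$$
with $L(0):=0$. A *min-max flow* $f^{\rm MM}$ minimizes $L$ among feasible flows, and a *system optimum* $f^{\rm SO}$ minimizes $C$.

A feasible flow is *$U$-stable*, or a $U$-approximate Nash equilibrium, if $\ell_P(f)\le U\ell_Q(f)$ for all $v$ and all $P,Q\in\mathcal P_v$ with $f_P>0$. It is *$U$-fair* if this holds whenever both paths carry flow, and its *unfairness* is the least such $U$. Thus $U$-stable flows are $U$-fair, and $1$-stable flows are Nash equilibria. For $U>1$ we put
$$\rho:=\frac U{U-1}.$$

A path that carries flow in the limit of a sequence of flows does so in all but finitely many of them. Hence $L$ and $\Lambda(\cdot,\tau)$ are lower semicontinuous, and limits of $U$-stable flows are $U$-stable.

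For a class $\mathcal L$ of latency functions, let $\beta(\mathcal L)$ be the supremum of $x(\ell(y)-\ell(x))/(y\ell(y))$ over $\ell\in\mathcal L$ and $0\le x\le y$, where $0/0:=0$. Then $\alpha(\mathcal L):=1/(1-\beta(\mathcal L))$ is the standard bound on the price of anarchy for the average latency (Roughgarden 2003; Correa, Schulz, and Stier-Moses 2004). It equals $4/3$ for linear functions and $\Theta(p/\ln p)$ for polynomials of degree $p$. Bounds that involve $\alpha(\mathcal L)$ assume that it is finite.

**Main Results.** Theorem 5.2 gives, for every single-sink instance and every $U>1$, a $U$-stable flow $g$ with
$$L(g)\le\rho\,L(f^{\rm MM})\qquad\text{and}\qquad C(g)\le U\alpha(\mathcal L)\,C(f^{\rm SO}).$$
The factor $\rho$ is optimal for $U$-stable flows, already with linear latencies. With polynomials of unbounded degree it is optimal even for $U$-fair flows and a single source.

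Our main result, Theorem 6.1, treats all deadlines together. In its simplest case it gives a $U$-stable flow $g$ such that
$$\Lambda(g,4\rho\tau)\le\Lambda(f,\tau)$$
for every $\tau\ge0$ and every flow $f$ that routes twice the demand of each source. The competitor $f$ may be tailored to $\tau$, whereas $g$ is fixed. For polynomials of degree at most $p$, the extra demand is unnecessary: Corollary 6.2 gives a $U$-stable flow with $\Lambda(g,4e\rho\tau)\le(p+1)\Lambda(f,\tau)$ for all $\tau$ and all feasible $f$. This flow is within a factor $4e\rho(p+1)^{1/q}$ of optimal for every $L_q$ norm. Table 1 shows the linear case.

TABLE 1. Guarantees in single-sink networks with linear latencies. The entries $\Omega(n)$ are worst-case lower bounds.

| | maximum latency | average latency | unfairness | all $L_q$ norms |
|---|---|---|---|---|
| Nash equilibrium | $\Omega(n)$ | $4/3$ | $1$ | $\Omega(n)$ |
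| System optimum | $\Omega(n)$ | $1$ | $2$ | $\Omega(n)$ |
| Theorem 5.2 | $\rho$ | $4U/3$ | $U$ | not claimed |
| Corollary 6.2 | $2\rho$ | $4U/3$ | $U$ | $16\rho$ |

Both theorems follow from a structural result, Theorem 4.1, which merges any number of prescribed flows with selfish routing.

Three further results show that the relaxations and restrictions are needed. Exact min-max flows can be arbitrarily unfair for quadratic latencies (Proposition 5.4). Our flows are NP-hard to find (Proposition 3.1). They need not exist if both the sources and the sinks of two commodities differ (Proposition 7.1). By reversing all arcs, the positive results also hold for one source and many sinks.

**Related Work.** For one source and one sink, the maximum latency of a Nash equilibrium is at most $\alpha(\mathcal L)$ times the optimum (Weitz 2001) and at most $n-1$ times the optimum (Roughgarden 2004). For several sources, Correa, Schulz, and Stier-Moses (2007) proved the bound $\alpha(\mathcal L)\,d/d_v$ for source $v$, and a lower bound of $\Omega(n)$ with a single sink. Lin et al. (2011) gave exponential lower bounds for two commodities. We know of no earlier bound for approximately stable or fair flows in single-sink networks that is independent of the network and the demands.

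The trade-off between stability or fairness and the *average* latency has received much more attention. Christodoulou, Koutsoupias, and Spirakis (2011) determined the price of stability of approximate equilibria for polynomial latencies. See also Jahn et al. (2005), Basu et al. (2017), Su et al. (2026), and Cheng and Jiang (2026). Basu et al. call our two notions used Nash equilibria and envy-free flows.

For flows over time with constant transit times and one sink, there is an earliest arrival flow, which is optimal for all deadlines at once (Gale 1959; Minieka 1973; Baumann and Skutella 2009). It also minimizes the average and the maximum arrival time (Jarvis and Ratliff 1982). Theorem 6.1 is an approximate counterpart for static flows with congestion.

Baumann and Köhler (2007) approximated earliest arrival $s$-$t$-flows with flow-dependent transit times, and Groß et al. (2012) treated several sinks with constant transit times. We borrow the use of geometrically growing deadlines from this literature. There, the solutions for different deadlines can be run one after another. In a static model they all load the network together, and keeping them from interfering is our main task.

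The comparison with twice the demand is due to Roughgarden and Tardos (2002), who used it for the total latency. Approximating many norms at once goes back to Kleinberg, Rabani, and Tardos (2001) and Goel and Meyerson (2006), among others.

## 2. AN EXAMPLE

The following *chain* is the instance of Proposition 5.3 in Correa, Schulz, and Stier-Moses (2007). Its nodes are $0,1,\dots,k$, with sink $0$. Node $i\ge1$ has demand $\varepsilon^i$ and two arcs to node $i-1$, with latencies $1$ and $x/\varepsilon^i$.

Every linear arc has latency $1$ in a Nash equilibrium and $1/2$ in a system optimum, so both flows are slow for source $k$. A better plan sends every user over one constant arc and then over linear arcs only. Its maximum latency is at most $1+k\varepsilon/(1-\varepsilon)$. However, it is very unstable, because every user sees a path of almost zero latency.

Now let users follow the plan until they reach node 1, and let them act selfishly from there. Both arcs into the sink then have latency 1. This delay is shared by everyone, so the detours of the plan become small in relative terms. Table 2 compares the four flows.

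TABLE 2. Flows in the chain for $k\geq 2$, in the limit $\varepsilon\to0$.

| | maximum latency | average latency | least $U$ for $U$-stability |
|---|---|---|---|
| Nash equilibrium | $k$ | $1$ | $1$ |
| System optimum | at least $k/2$ | $3/4$ | $2$ |
| Plan | $1$ | $1$ | $\infty$ |
| Plan, then selfish | $2$ | $1$ | $2$ |

The maximum and the average do not tell the whole story. Add a source with demand $\varepsilon^{k+1}$ whose only path is an arc of latency $k$. The Nash equilibrium is now a min-max flow. Yet it makes $\varepsilon^k$ units travel for time $k$, while under the plan only $\varepsilon^{k+1}$ units travel much longer than 1. To do well for all deadlines, we will use a different plan at each distance scale.

## 3. COMPUTATIONAL COMPLEXITY

We first show that an efficient construction is not to be expected.

**Proposition 3.1.** *For every fixed $\sigma\in(0,1)$, it is NP-hard to approximate $L(f^{\rm MM})$ within a factor $n^{1-\sigma}$ in single-sink networks with linear latencies.*

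*Proof.* Take a 3-SAT formula with $m$ clauses and an integer $k$, and put $\varepsilon:=1/(3km(km+1))$. We build $k$ stages. Stage $i$ leads from a node $u_i$ to a node $u_{i-1}$, where $u_0=t$. Node $u_k$ has demand $\varepsilon^{k+1}$.

Stage $i$ is a series of blocks, one per variable. A block consists of two parallel paths, one per truth value. The path for a value contains one *literal arc*, of latency $x/\varepsilon^i$, for each occurrence of the literal that this value makes false. Every literal arc is preceded and followed by an arc of latency 0, and a path without literal arcs is a single arc of latency 0. An *exit arc* of latency 1 leads from the head of each literal arc to $u_{i-1}$. Each clause has a source of demand $\varepsilon^i$, with arcs of latency 0 to the tails of its literal arcs.

Suppose that the formula is satisfiable, and let $Q_i$ be the path through stage $i$ given by a satisfying assignment. Route the demand of $u_k$ along $Q_k,\dots,Q_1$. Route each clause of stage $i$ over the arc of a true literal, its exit arc, and then $Q_{i-1},\dots,Q_1$. The load on $Q_i$ is at most $(km+1)\varepsilon^{i+1}$, so the paths $Q_i$ together have latency at most $3km(km+1)\varepsilon=1$. The maximum latency is at most 3.

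Suppose that the formula is unsatisfiable, and take any feasible flow. A $u_i$-$u_{i-1}$-path contains either an exit arc or all literal arcs of some clause. The loads on those literal arcs sum to at least $\varepsilon^i$. In both cases the path has latency at least 1, so the maximum latency is at least $k$.

Since $n=O(km)$, the choice $k=m^{\lceil2/\sigma\rceil}$ gives $k/3>n^{1-\sigma}$ for large $m$. $\square$

## 4. PLANS AND POTENTIALS

The next theorem takes flows $f^1,\dots,f^J$, which we call *plans*, and puts plan $j$ into effect at distance level $R_j$. Users pay at most once for each plan, and each plan limits the demand that is left beyond its level.

**Theorem 4.1.** *Consider a single-sink instance, flows $f^1,\dots,f^J$ that need not be feasible, and numbers $0<R_1<\dots<R_J$. There are a feasible flow $g$, potentials $h\in\mathbb R_{\ge0}^N$ with $h_t=0$, and sets $X_1,\dots,X_J\subseteq N\setminus\{t\}$ with the following properties.*

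(a) *Every arc $a=(v,w)$ satisfies $h_v-h_w\le\ell_a(g_a)$. If $g_a>0$, then also $h_v\ge h_w$.*

(b) *If $P\in\mathcal P_v$ and $g_P>0$, then $\ell_P(g)\le h_v+\sum_{j:\,R_j\le h_v}L(f^j)$.*

(c) *The set $X_j$ contains every node with $h_v>R_j$, and either $d(X_j)=0$ or $f^j[X_j]<d(X_j)$.*

Until the last step of the proof, we assume that all latency functions are strictly increasing and unbounded. We will define arc loads as continuous functions of node *heights* $z\in\mathbb R_{\ge0}^N$ with $z_t=0$, and then find heights at which flow is conserved.

**Bands.** Put
$$\mu_j:=R_j+3j-2,\qquad B_j:=[\mu_j-1,\ \mu_j+2].$$
The *bands* $B_j$ are disjoint intervals of positive numbers. Let $\varphi(\zeta)$ be the length of $[0,\zeta]\setminus\bigcup_jB_j$, and set $h_v:=\varphi(z_v)$. The function $\varphi$ is continuous, equals $R_j$ on $B_j$, and has slope 1 outside the bands. So heights refine potentials by ranking the nodes that have potential $R_j$. We say that a node lies in, above, or below a band if its height does. An arc is *inside* $B_j$ if both of its ends lie in $B_j$.

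**Selfish loads.** For $a=(v,w)$, let
$$x_a:=\min\{x\ge0:\ \ell_a(x)\ge h_v-h_w\}.$$
This is continuous in $z$. If $x_a>0$, then $\ell_a(x_a)=h_v-h_w>0$.

**Rides.** Let $P$ be a path with $f^j_P>0$ and first node $s$, and let $\theta\in(0,1)$. If $z_s\le\mu_j+\theta$, the pair $(P,\theta)$ yields nothing. Otherwise:

- let $w$ be the first node of $P$ with $z_w<\mu_j-\theta$, which exists because $z_t=0$;
- let $u$ be the last node of $P$ before $w$ with $z_u>\mu_j+1+\theta$, or let $u=s$ if there is none.

The pair $(P,\theta)$ then yields the subpath of $P$ from $u$ to $w$, which we call a *$j$-ride*. The definition gives two facts.

(R1) A $j$-ride starts above $\mu_j$, ends below $\mu_j$, and has all its interior nodes in $B_j$.

(R2) If $z_s\ge\mu_j+1$, then $(P,\theta)$ yields a ride for every $\theta$, and this ride starts at height at least $\mu_j+1$.

The *weight* of a $j$-ride $Q$ is $\sum_Pf^j_P\cdot\operatorname{meas}\{\theta:(P,\theta)\text{ yields }Q\}$. Let $y^j_a$ be the total weight of the $j$-rides that contain $a$. Then $y^j_a\le f^j_a$. Given $z$, for all but finitely many $\theta$ the outcome of $(P,\theta)$ is constant in a neighborhood of $z$. By bounded convergence, $y_a^j$ is continuous in $z$.

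**Arc loads.** We combine the loads by taking their maximum, not their sum:
$$g_a:=\max\{x_a,\ y^1_a,\dots,y^J_a\}. \tag{1}$$
This prevents different plans from congesting each other. The loads have the following property.

(R3) An arc inside $B_j$ has $g_a=y^j_a$. An arc $a=(v,w)$ with $g_a>0$ that is inside no band has $h_v>h_w$, and hence $z_v>z_w$.

Indeed, by (R1), the tail of an arc of a $j$-ride is not below $B_j$, and its head is not above $B_j$. Such an arc is therefore either inside $B_j$ or has $h_v>h_w$. An arc with $x_a>0$ also has $h_v>h_w$. Since $h$ is constant on each band, (R3) follows.

Property (a) holds for every $z$, by (1) and (R3). Below, $\delta^+(X)$ and $\delta^-(X)$ denote the arcs leaving and entering $X$.

**Lemma 4.2.** *There are heights for which $g(\delta^+(v))-g(\delta^-(v))=d_v$ for all $v\ne t$.*

*Proof.* We use the price adjustment argument of general equilibrium theory. Let $\operatorname{ex}_v:=d_v+g(\delta^-(v))-g(\delta^+(v))$ and
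$$H:=n\bigl(3J+1+\max_a\ell_a(d)\bigr).$$
Map each coordinate $z_v$ to the point of $[0,H]$ nearest to $z_v+\operatorname{ex}_v$. This is a continuous map of $[0,H]^{N\setminus\{t\}}$ to itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, $\operatorname{ex}_v\ge0$ if $z_v>0$, and $\operatorname{ex}_v\le0$ if $z_v<H$. By (R3), a node of height 0 has no outflow. Hence $\operatorname{ex}_v\ge0$ for all $v\neq t$, and it remains to show that no node has height $H$.

Suppose that one does. A simple path from it to $t$ contains an arc $a=(v,w)$ with $z_v-z_w\ge H/n$. The bands have total length $3J$, so $h_v-h_w>\ell_a(d)$, and thus $g_a\ge x_a>d$. For the same reason, some $\lambda\in(z_w,z_v)$ lies in no band. By (R3), no flow enters $X:=\{u:z_u>\lambda\}$. Therefore
$$0\le\sum_{u\in X}\operatorname{ex}_u=d(X)-g(\delta^+(X))\le d-g_a<0,$$
a contradiction. $\square$

Fix such heights. An arbitrary path decomposition of the loads could contain long paths, so we must choose one with care.

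**Lemma 4.3.** *The loads $g_a$ are the arc loads of a feasible flow that satisfies* (b).

*Proof.* For each $j<J$, choose a number $\lambda_j$ strictly between $B_j$ and $B_{j+1}$ that is not the height of a node. These numbers divide the half-line into $J$ *zones*, and zone $j$ contains $B_j$. Subdivide every arc with $g_a>0$ at each $\lambda_j$ that it crosses, and give the new node height $\lambda_j$. Every resulting *piece* of $a$ carries $g_a$ and belongs to one zone.

Each arc of a $j$-ride of positive weight has exactly one piece in zone $j$. Trim the ride to these pieces. By (R1), the result is a path that still starts above $\mu_j$ and ends below $\mu_j$. The trimmed $j$-rides put load $y^j_a$ on the piece of $a$ in zone $j$. Call $g_a-y^j_a\ge0$ the *residue* of that piece.

Build an auxiliary network on the nodes of the subdivided graph. It has one link for each trimmed ride, joining its ends and carrying its weight. It also has one link for each piece of positive residue, carrying that residue. The net outflow of every node is unchanged. By (R3), arcs inside a band have residue zero, so every link leads strictly downward. The auxiliary flow is therefore acyclic, and it decomposes into paths to $t$, with $d_v$ units starting at $v$. Expanding the links gives walks in $G$ whose arc loads are $g_a$.

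Consider one such walk $W$, starting at $v$. Its auxiliary path descends, and every $j$-ride passes from above $\mu_j$ to below $\mu_j$. Hence $W$ uses at most one $j$-ride for each $j$. If it uses one, then $z_v>\mu_j$ and so $h_v\ge R_j$.

The walk is simple. By (R3), a closed subwalk would consist of arcs inside one band $B_j$. These arcs have residue zero, so the subwalk would be part of the only $j$-ride of $W$, which is a simple path.

Finally, we charge each arc $a$ of $W$ to a term that attains the maximum in (1).

- If $g_a=x_a$, then $\ell_a(g_a)$ is the drop of $h$ along $a$. Since $h$ never increases along $W$, these arcs contribute at most $h_v$ in total.
- If $g_a=y^j_a$, then the piece of $a$ in zone $j$ has residue zero, so $a$ lies on the $j$-ride of $W$. Moreover, $\ell_a(g_a)\le\ell_a(f^j_a)$. The ride is part of a flow-carrying path of $f^j$, so these arcs contribute at most $L(f^j)$.

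Adding the contributions gives (b). $\square$

**Lemma 4.4.** *The set $X_j:=\{v:z_v\ge\mu_j+1\}$ contains every node with $h_v>R_j$, and $f^j[X_j]\le d(X_j)$.*

*Proof.* A node with $h_v>R_j$ lies above $B_j$, which gives the first claim. By (R3), an arc of positive load that enters $X_j$ is inside $B_j$, so $g_a=y^j_a$ on all entering arcs. On leaving arcs, $g_a\ge y_a^j$. Since $t\notin X_j$,
$$d(X_j)=g(\delta^+(X_j))-g(\delta^-(X_j))\ \ge\ y^j(\delta^+(X_j))-y^j(\delta^-(X_j)).$$
No $j$-ride ends in $X_j$, so the right-hand side is the weight of the $j$-rides that start in $X_j$. By (R2), this is at least $f^j[X_j]$. $\square$

*Proof of Theorem 4.1.* For $\eta\in(0,1)$, apply the three lemmas to the latencies $\ell_a(x)+\eta x$ and the plans $(1+\eta)f^j$. We obtain $g^\eta$, $h^\eta$, and sets $X_j^\eta$. The flows are feasible, and (a) bounds the potentials by $\sum_a(\ell_a(d)+d)$. Choose a sequence $\eta\to0$ along which $g^\eta\to g$, $h^\eta\to h$, and each $X^\eta_j$ is a fixed set $X_j$.

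Property (a) passes to the limit. So does (b), because the maximum latencies of the perturbed plans tend to $L(f^j)$, and $R_j>h_v$ implies $R_j>h^\eta_v$ for small $\eta$. If $h_v>R_j$, then $h_v^\eta>R_j$ for small $\eta$, so $v\in X_j$. Lastly, Lemma 4.4 gives $(1+\eta)f^j[X_j]\le d(X_j)$ for some $\eta>0$, which completes (c). $\square$

## 5. FAIRNESS

The potentials of Theorem 4.1 certify both stability and efficiency. The proof of the latter adapts the price-of-anarchy argument of Correa, Schulz, and Stier-Moses (2004).

**Lemma 5.1.** *Let a feasible flow $g$ and potentials $h$ with $h_t=0$ satisfy* (a), *and suppose that $\ell_P(g)\le Uh_v$ whenever $P\in\mathcal P_v$ and $g_P>0$. Then $g$ is $U$-stable. If the latencies belong to $\mathcal L$, then $C(g)\le U\alpha(\mathcal L)C(f^{\rm SO})$.*

*Proof.* By (a), every $v$-$t$-path has latency at least $h_v$. This gives stability.

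Write $f:=f^{\rm SO}$ and $\beta:=\beta(\mathcal L)$. For $a=(v,w)$, let $D_a:=\max\{0,h_v-h_w\}$. We claim that
$$f_aD_a\le f_a\ell_a(f_a)+\beta g_aD_a. \tag{2}$$
This is clear if $D_a\le\ell_a(f_a)$. Otherwise $\ell_a(f_a)<D_a\le\ell_a(g_a)$, so $f_a<g_a$ and
$$f_a\bigl(D_a-\ell_a(f_a)\bigr)\le f_aD_a\Bigl(1-\frac{\ell_a(f_a)}{\ell_a(g_a)}\Bigr)\le\beta g_aD_a.$$

Let $\Phi:=\sum_vd_vh_v$. Summing along paths gives $\sum_af_aD_a\ge\Phi$ and, by (a), $\sum_ag_aD_a=\Phi$. So (2) yields $\Phi\le d\,C(f)+\beta\Phi$. Hence $d\,C(g)\le U\Phi\le U\alpha(\mathcal L)\,d\,C(f)$. $\square$

**Theorem 5.2.** *For every single-sink instance with continuous nondecreasing latencies and every $U>1$, there is a $U$-stable flow $g$ with $L(g)\le\rho\,L(f^{\rm MM})$. If the latencies belong to $\mathcal L$, the same flow satisfies $C(g)\le U\alpha(\mathcal L)C(f^{\rm SO})$.*

*Proof.* Let $T:=L(f^{\rm MM})$. If $T=0$, take $g=f^{\rm MM}$. Otherwise apply Theorem 4.1 with the single plan $f^{\rm MM}$ and $R_1:=T/(U-1)$.

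Since $f^{\rm MM}[X_1]=d(X_1)$, property (c) forces $d(X_1)=0$. So every source has $h_v\le R_1$. By (b), its users have latency at most $h_v$ if $h_v<R_1$, and at most $R_1+T=UR_1$ if $h_v=R_1$. In both cases the latency is at most $Uh_v\le\rho T$. Lemma 5.1 completes the proof. $\square$

The chain of Section 2 shows that $\rho$ is best possible. Let $g$ be $U$-stable, and let $\pi_i$ be the distance from node $i$ to the sink under $g$. Either a user from source $i$ starts on the constant arc, or the linear arc out of $i$ has load at least $\varepsilon^i$. In both cases some user from source $i$ has latency at least $1+\pi_{i-1}$. Stability gives $U\pi_i\ge1+\pi_{i-1}$, and therefore
$$L(g)\ge1+\pi_{k-1}\ge1+U^{-1}+\dots+U^{-(k-1)}. \tag{3}$$
This tends to $\rho$ as $k\to\infty$, while $L(f^{\rm MM})\le1+k\varepsilon/(1-\varepsilon)$ and $\varepsilon$ is arbitrary.

Fairness is weaker than stability, but with steep latencies it has the same price. We show this on the Braess graphs of Roughgarden (2006).

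**Proposition 5.3.** *Let $U\ge1$ and $0<\eta\le1$, and let $k\geq1$ and $p>(2k+1)\ln((k+1)/\eta)$ be integers. There is an instance with one source, one sink, and polynomial latencies of degree at most $p$, in which $L(f^{\rm MM})\le1+2\eta$ and every $U$-fair flow $g$ satisfies*
$$L(g)\ge\frac{k+1}{k+1-k/U}.$$

*Proof.* The nodes are $s,t$ and $v_i,w_i$ for $1\le i\le k$. The demand at $s$ is $2k+1$. The latencies are:

- $\eta(x/2)^p$ on $(s,v_i)$ and $(w_i,t)$;
- $0$ on $(v_i,w_i)$, and $1$ on $(v_{i+1},w_i)$ for $i<k$;
- $1+\eta x^p$ on $(v_1,t)$ and $(s,w_k)$.

The paths are $P_i=sv_iw_it$ for $1\le i\le k$, $Q_i=sv_{i+1}w_it$ for $0<i<k$, $Q_0=sv_1t$, and $Q_k=sw_kt$. One unit on each path gives maximum latency $1+2\eta$.

Let $g$ be $U$-fair. The claimed bound is at most $k+1$, so we may assume that $L(g)\le k+1$. Put $\kappa:=((k+1)/\eta)^{1/p}$. By the choice of $p$, we have $\kappa<1+1/(2k)$. Arcs of the first kind carry at most $2\kappa$, and arcs of the last kind at most $\kappa$.

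Thus any two neighbors in the sequence $Q_0,P_1,Q_1,\dots,P_k,Q_k$ together carry at most $2\kappa$, and $Q_0$ and $Q_k$ each carry at most $\kappa$. If one path were unused, the others could be split into neighboring pairs and possibly the singletons $Q_0$ and $Q_k$. They would carry at most $2k\kappa<2k+1$. So every path carries flow.

Each arc of the first kind lies on exactly one $P_i$ and exactly one $Q_i$. Consequently,
$$(k+1)L(g)\ \ge\ \sum_{i=0}^k\ell_{Q_i}(g)\ \ge\ k+1+\sum_{i=1}^k\ell_{P_i}(g)\ \ge\ k+1+\frac{k\,L(g)}U. \qquad\square$$

For $U>1$, the resulting lower bound on the ratio tends to $\rho$ as $k\to\infty$ and $\eta\to0$. For $U=\eta=1$, it is $(k+1)/3$, and $k$ can be of order $p/\ln p$. So, in the worst case, exact fairness costs as much as selfish routing, up to a constant factor.

One cannot insist on the exact optimum either. Correa, Schulz, and Stier-Moses (2007) proved that a fair min-max $s$-$t$-flow exists for linear latencies. For degree $p\ge2$ they gave the lower bound $2^p$ on the unfairness and left the upper bound open (their Table 3). There is none.

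**Proposition 5.4.** *For every $\varepsilon\in(0,1/3)$, there is a four-node instance with one source, one sink, and quadratic latencies whose unique min-max flow has unfairness greater than $1/(3\varepsilon)$.*

*Proof.* The demand at $s$ is 1. The arcs $(s,v)$ and $(w,t)$ have latency $\varepsilon x^2$, the arcs $(v,t)$ and $(s,w)$ have latency $1+\varepsilon(1+\varepsilon)x^2$, and $(v,w)$ has latency $2x^2$. Let $x_1,x_2$ be the flows on the outer paths $svt$ and $swt$.

If at most one outer path carries flow, the maximum latency is at least $1+\varepsilon$. If both do, it is at least the mean of their latencies,
$$1+\frac\varepsilon2\sum_{i=1}^2\bigl((1-x_i)^2+(1+\varepsilon)x_i^2\bigr).$$
This expression has the unique minimizer $x_1=x_2=1/(2+\varepsilon)$. There both outer paths have latency $1+\varepsilon(1+\varepsilon)/(2+\varepsilon)<1+\varepsilon$. The path $svwt$ carries $\varepsilon/(2+\varepsilon)>0$ and has latency at most $2\varepsilon+\varepsilon^2/2<3\varepsilon<1$. Hence this is the only min-max flow, and its unfairness exceeds $1/(3\varepsilon)$. $\square$

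## 6. EARLIEST ARRIVAL RESULTS

We now compare one flow with the best solutions for all deadlines. For $c>1$, let
$$\Delta_c(\tau):=\min\Bigl\{cd-\sum_Pf_P\ :\ L(f)\le\tau,\ \ f[v]\le cd_v\text{ for all }v\neq t\Bigr\}.$$
This is the least amount of traffic that must be turned away so that the rest meets the deadline $\tau$, when all demands are multiplied by $c$. Traffic that is turned away causes no congestion. In particular, $\Delta_c(\tau)\le\Lambda(f,\tau)$ for every flow $f$ that routes the demands $cd_v$. The minimum is attained, and $\Delta_c$ is nonincreasing.

**Theorem 6.1.** *For every single-sink instance with continuous nondecreasing latencies, every $U>1$, and every $c>1$, there is a $U$-stable flow $g$ such that*
$$\Lambda(g,4\rho\tau)\le\frac{\Delta_c(\tau)}{c-1}\qquad\text{for all }\tau\ge0. \tag{4}$$
*In addition, $L(g)\le2\rho\,L(f^{\rm MM})$, and $C(g)\le U\alpha(\mathcal L)C(f^{\rm SO})$ if the latencies belong to $\mathcal L$. These last two bounds refer to the original demands.*

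*Proof.* As before, we may assume that $T:=L(f^{\rm MM})>0$. Fix $J$, and for $1\le j\le J$ put
$$\tau_j:=2^{j-J}T,\qquad R_j:=\frac{2\tau_j}{U-1}.$$
For $j<J$, let $f^j$ attain $\Delta_c(\tau_j)$, and let $f^J:=f^{\rm MM}$. Then $L(f^j)\le\tau_j$ for all $j$. Apply Theorem 4.1 to these plans.

Since $\sum_{i\le j}\tau_i<2\tau_j=(U-1)R_j$, property (b) shows that users from $v$ have latency at most $Uh_v$. Lemma 5.1 gives stability and the bound on $C(g)$. Users from sources outside $X_j$ have latency at most $UR_j=2\rho\tau_j$, so
$$\Lambda(g,2\rho\tau_j)\le d(X_j). \tag{5}$$

For $j=J$, property (c) gives $d(X_J)=0$. Hence $L(g)\le2\rho T$, and (4) holds for $\tau>T/2$.

For $j<J$, the plan $f^j$ turns away $\Delta_c(\tau_j)$ units in total. By (c),
$$c\,d(X_j)-\Delta_c(\tau_j)\le f^j[X_j]\le d(X_j),$$
so $d(X_j)\le\Delta_c(\tau_j)/(c-1)$. If $\tau_j/2<\tau\le\tau_j$, then (5) gives
$$\Lambda(g,4\rho\tau)\le\Lambda(g,2\rho\tau_j)\le\frac{\Delta_c(\tau_j)}{c-1}\le\frac{\Delta_c(\tau)}{c-1}.$$

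Thus (4) holds for all $\tau>2^{-J}T$. Take a limit point of these flows as $J\to\infty$. It is $U$-stable, satisfies both additional bounds, and satisfies (4) for all $\tau>0$ by lower semicontinuity. The case $\tau=0$ follows because $\Lambda(g,0)=\Lambda(g,4\rho\tau)$ for small $\tau>0$, and $\Delta_c(\tau)\le\Delta_c(0)$. $\square$

The coefficient $1/(c-1)$ in (4) is best possible, whatever factor replaces $4\rho$. To see this, send one unit over a single arc of latency $\max\{0,x-1+\eta\}$, with small $\eta>0$. Then $\Lambda(g,0)=1$ and $\Delta_c(0)=c-1+\eta$.

The factor $4\rho$ cannot be replaced by anything below $\rho$. In the chain, $\Delta_c(\tau)=0$ for $\tau=1+ck\varepsilon/(1-\varepsilon)$, while every $U$-stable flow obeys (3).

If latencies grow at most polynomially, we can compare with feasible flows. Let $\|f\|_q:=(\sum_Pf_P\,\ell_P(f)^q)^{1/q}$ for $1\le q<\infty$, and let $\|f\|_\infty:=L(f)$. For $0<r\le d$, let $\operatorname{Top}_r(f)$ be the total latency of the $r$ slowest units of traffic.

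**Corollary 6.2.** *Let $U>1$ and $p>0$. Consider a single-sink instance whose latencies satisfy $\ell_a(cx)\le c^p\ell_a(x)$ for all $c\ge1$ and $x\ge0$, as polynomials of degree at most $p$ do. Put $S:=4\rho(1+1/p)^p<4e\rho$. There is a $U$-stable flow $g$, satisfying the two additional bounds of Theorem 6.1, such that for every feasible flow $f$ and all $\tau$, $q$, and $r$,*
$$\Lambda(g,S\tau)\le(p+1)\,\Lambda(f,\tau),$$
$$\|g\|_q\le S(p+1)^{1/q}\,\|f\|_q,\qquad \operatorname{Top}_r(g)\le S(p+1)\operatorname{Top}_r(f).$$

*Proof.* Apply Theorem 6.1 with $c=1+1/p$. Given $f$ and $\tau$, delete the paths of latency above $\tau$ and multiply the remaining flow by $c$. The result has maximum latency at most $c^p\tau$. Hence $\Delta_c(c^p\tau)\le c\,\Lambda(f,\tau)$. Since $c/(c-1)=p+1$, inequality (4) gives the first claim.

Taking $\tau=L(f)$ gives the case $q=\infty$. The other claims follow from the first one and the identities
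$$\|f\|_q^q=\int_0^\infty q\tau^{q-1}\Lambda(f,\tau)\,d\tau,\qquad \operatorname{Top}_r(f)=\int_0^\infty\min\{r,\Lambda(f,\tau)\}\,d\tau. \qquad\square$$

For a fixed factor $S>1$ on the deadline, a factor of order $p$ on the amount is necessary, even without stability. Send one unit over two parallel arcs with latencies $x^p$ and $S+1$. Suppose that a feasible $g$ satisfies $\Lambda(g,S\tau)\le\Gamma\Lambda(f,\tau)$ for all $\tau$ and all feasible $f$. Comparing at $\tau=1$ with the flow that uses only the first arc shows that $g$ is this flow. Now let $f$ put $x<S^{-1/p}$ on the first arc, and take $\tau=x^p$. Then $1\le\Gamma(1-x)$, so $\Gamma\ge1/(1-S^{-1/p})\ge p/\ln S$. As $p$ is arbitrary, the extra demand in Theorem 6.1 cannot be dispensed with for general latencies.

## 7. MULTIPLE SINKS

The proof of Theorem 4.1 lets any user take over any part of a plan, which is possible because everyone has the same destination. Without a common sink or source, the results fail. The definitions of Section 1 extend to several commodities by comparing paths within each commodity.

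**Proposition 7.1.** *For every $k\geq1$, there is a two-commodity instance with $2k+2$ nodes and linear latencies in which:*

(i) *every feasible flow is at least $\sqrt k/8$ times the optimum in maximum latency or in average latency;*

(ii) *every $U$-stable flow $g$ has $L(g)\ge\min\{\sqrt k,\ k/U\}\,L(f^{\rm MM})$.*

*Proof.* Take a path $Q=u_1w_1u_2w_2\cdots u_kw_k$ whose arcs $(u_i,w_i)$ have latency $x$ and whose other arcs have latency 0. Add nodes $s$ and $t$, arcs $(s,u_i)$ and $(w_i,t)$ of latency 0, and an arc $(s,t)$ of latency $\sqrt k$. The first commodity sends $k$ units from $s$ to $t$. The second sends $1/k$ units from $u_1$ to $w_k$ and must use $Q$.

Routing the first commodity on $(s,t)$ shows that $L(f^{\rm MM})\le\sqrt k$. Spreading it evenly over the paths $su_iw_it$ shows that $C(f^{\rm SO})\le(k+2+1/k)/(k+1/k)\le2$.

If at least half of the first commodity avoids $(s,t)$, then $Q$ has latency at least $k/2$. Otherwise the average latency is at least $\sqrt k/4$. This proves (i).

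Let $g$ be $U$-stable. If $(s,t)$ is unused, then $\ell_Q(g)\ge k$. If it is used, every arc $(u_i,w_i)$ has latency at least $\sqrt k/U$, so $\ell_Q(g)\ge k\sqrt k/U$. This proves (ii). $\square$

## 8. CONCLUSION

In single-sink networks, a small tolerance on the part of the users is enough to reconcile stability with a small maximum latency. The exact worst-case trade-off between the stability factor $U$ and the loss $\rho$ is $1/U+1/\rho=1$. At the cost of further constant factors, and of extra demand when latencies are unrestricted, one flow serves all deadlines. Table 3 collects the bounds.

TABLE 3. Worst-case factors for the best $U$-stable flow in single-sink networks, where $\rho=U/(U-1)$.

| | upper bound | lower bound |
|---|---|---|
| maximum latency | $\rho$ | $\rho$ |
| all deadlines, against $c$ times the demand: factor on time | $4\rho$ | $\rho$ |
| all deadlines, against $c$ times the demand: factor on amount | $1/(c-1)$ | $1/(c-1)$ |
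| all deadlines, degree $p$, time factor $4e\rho$: factor on amount | $p+1$ | $p/\ln(4e\rho)$ |

We have not closed the gap of 4 in the second row, and we do not know whether the bound $U\alpha(\mathcal L)$ on the average latency can be improved without losing the other guarantees. It is also open whether the flow of Theorem 4.1 can be approximated in polynomial time when the plans are given. Proposition 3.1 does not rule this out.

## REFERENCES

- Basu, S., G. Yang, T. Lianeas, E. Nikolova, and Y. Chen (2017). Reconciling selfish routing with social good. arXiv:1707.00208.
- Baumann, N. and E. Köhler (2007). Approximating earliest arrival flows with flow-dependent transit times. *Discrete Applied Mathematics* 155, 161–171.
- Baumann, N. and M. Skutella (2009). Earliest arrival flows with multiple sources. *Mathematics of Operations Research* 34, 499–512.
- Cheng, Y. and T. Jiang (2026). How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.
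- Christodoulou, G., E. Koutsoupias, and P. G. Spirakis (2011). On the performance of approximate equilibria in congestion games. *Algorithmica* 61, 116–140.
- Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2004). Selfish routing in capacitated networks. *Mathematics of Operations Research* 29, 961–976.
- Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2007). Fast, fair, and efficient flows in networks. *Operations Research* 55, 215–225.
- Gale, D. (1959). Transient flows in networks. *Michigan Mathematical Journal* 6, 59–63.
- Goel, A. and A. Meyerson (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 301–323.
- Groß, M., J.-P. W. Kappmeier, D. R. Schmidt, and M. Schmidt (2012). Approximating earliest arrival flows in arbitrary networks. In *Algorithms – ESA 2012*. Springer, Heidelberg.
- Jahn, O., R. H. Möhring, A. S. Schulz, and N. E. Stier-Moses (2005). System-optimal routing of traffic flows with user constraints in networks with congestion. *Operations Research* 53, 600–616.
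- Jarvis, J. J. and H. D. Ratliff (1982). Some equivalent objectives for dynamic network flow problems. *Management Science* 28, 106–109.
- Kleinberg, J., Y. Rabani, and É. Tardos (2001). Fairness in routing and load balancing. *Journal of Computer and System Sciences* 63, 2–20.
- Lin, H., T. Roughgarden, É. Tardos, and A. Walkover (2011). Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics* 25, 1667–1686.
- Minieka, E. (1973). Maximal, lexicographic, and dynamic network flows. *Operations Research* 21, 517–527.
- Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67, 341–364.
- Roughgarden, T. (2004). The maximum latency of selfish routing. In *Proceedings of the 15th Annual ACM-SIAM Symposium on Discrete Algorithms (SODA)*, pp. 973–974.
- Roughgarden, T. (2006). On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72, 922–953.
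- Roughgarden, T. and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM* 49, 236–259.
- Su, P.-Y., A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen, and S. Sastry (2026). Average unfairness in routing games. arXiv:2601.16187.
- Weitz, D. (2001). The price of anarchy. Unpublished manuscript.
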